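# Relative Degree Two Is the Generic Limit of Symmetric Protocols for Unstable Linear Agents with Time-Varying Input and Gradient Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal coordination of identical linear agents that have as many inputs as outputs and measure only their own gradients and relative outputs. The input nonlinearities and the curvatures of the objective functions are unknown, time-varying, and confined to known sectors. For almost every exponentially unstable agent model of uniform relative degree $r$, we prove that symmetric protocols can achieve bounded coordination for all sectors if and only if $r\le2$. For $r\ge3$, an arbitrarily small curvature uncertainty and a sufficiently wide input sector defeat every causal symmetric protocol, including nonlinear and time-varying ones. The obstruction disappears when a connected network of two or more agents with a common clock is divided into two colours. A linear time-varying protocol then reaches the optimizer exactly, for all sectors and every $r$, provided that the model is minimal and has no zero at the origin.

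## 1 Introduction

In distributed optimal coordination, physical agents are steered online to the minimizer of a sum of private objective functions [2–5]. Namba [1] recently added uncertain time-varying input nonlinearities to this problem. The analysis there regards the nonlinearities and the gradients as two sector-bounded elements of one loop, and gives matrix inequalities that guarantee a bounded error. It needs fully actuated agents that measure their own states, and it leaves open when the inequalities can be met.

Behind this lies a question that does not depend on a design method: *how wide may the two sectors be when the protocol can be chosen freely?* We study it for agents that have no absolute measurement other than the gradient. Their common motion can then be controlled only through both uncertain elements. Unlike [1], we also let the objectives vary in time around a fixed optimizer, which the sector analysis of [1] already tolerates.

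**Contribution:** We call a protocol *symmetric* if it preserves agreement among agents with identical data. The protocol of [1] is symmetric, as is every diffusive protocol with common gains and initialization. For identical square minimal agents of uniform relative degree $r$, our results are as follows.

- For $r\ge3$ and unstable agents satisfying an explicit nondegeneracy condition, any curvature uncertainty imposes a finite input-sector margin on all causal symmetric protocols (Theorem 1).
- For $r\le2$ and agents with a block tridiagonal realization, a symmetric protocol achieves a bounded error for any given sectors, whatever the unstable poles and zeros (Theorem 2).
- Both side conditions hold for almost every unstable model, so $r\le2$ is generically necessary and sufficient (Theorem 3).
- With at least two agents, a common clock and no zero at the origin, a two-colour protocol achieves exact coordination for any given sectors and every $r$ (Theorem 4).

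For a single agent, Theorem 3 identifies, up to a null set, the unstable plants of uniform relative degree that can be stabilized through arbitrary time-varying sectors at both input and output.

**Comparison with Existing Results:** The designs for general linear agents in [3, 4] use absolute measurements and exact actuators. Real-time gradient measurements are treated in [5]. Imperfect actuation and sensing are analyzed in [6] for a fixed first-order consensus protocol.

For a constant unknown gain, time-invariant linear control of an unstable nonminimum-phase plant has a finite margin [7], and periodic control removes this limit [8]. A rapidly varying plant parameter is handled in [9] for relative degree one. A varying sensor gain is handled in [10, 11] for triangular systems with a known input gain. The closest converse against all controllers that we know is [12]. It concerns a scalar discrete-time plant with multiplicative noise and needs fast open-loop growth. Here the bandwidth is unlimited, and the instability may be arbitrarily slow.

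That synchronization can require heterogeneity was observed in [13] for particular oscillator models. Our reduction from a symmetric network to one agent is the symmetry argument of [14]. We also borrow the normal form of [15], the tridiagonal realizations of partial realization theory [16], generalized holds [17], and the integral action of [2].

**Notations:** The Euclidean norm and its induced norm are $|\cdot|$. The letter $c$ denotes a positive constant that may change between occurrences. The value of $x$ at the end of a procedure is $x^+$.

## 2 Problem Formulation

### 2.1 Multi-Agent Systems

The agents are

$$\dot x_i=Ax_i+B\phi_i(u_i,t),\qquad y_i=Cx_i,\qquad i=1,\dots,N,\tag{1}$$

with $x_i\in\mathbb R^n$ and $u_i,y_i\in\mathbb R^m$. The model is *unstable* if $A$ has an eigenvalue with positive real part.

**Assumption 1.** The triple $(A,B,C)$ is minimal and has uniform relative degree $r$. That is, $CA^kB=0$ for $0\le k\le r-2$, and $D:=CA^{r-1}B$ is invertible.

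**Assumption 2.** Each $\phi_i$ is measurable in $t$, acts componentwise, vanishes at $u_i=0$, and has difference quotients in $[\alpha,\beta]$, where $\alpha>0$.

Thus $\phi_i=\Delta u_i$ along any trajectory, where $\Delta(t)$ is diagonal with entries in $[\alpha,\beta]$. Put $d:=r-1$ and drop the agent index. By [15], there are linear coordinates $x=(x_0,\dots,x_d,\eta)$ with $x_0=y$ and

$$\dot x_j=x_{j+1}\ \ (j<d),\qquad \dot x_d=Qx+D\phi,\qquad \dot\eta=A'\eta+B'x_0.\tag{2}$$

### 2.2 Local Objective Function

**Assumption 3.** Each $f_i(y,t)$ is measurable in $t$ and $\mu$-strongly convex in $y$, with an $\ell$-Lipschitz gradient. There is a point $y^\star$ such that the vectors $g_i^\star:=\nabla f_i(y^\star,t)$ are independent of $t$ and sum to zero.

The last condition is automatic for time-invariant objectives. It makes $y^\star$ the minimizer of $\sum_if_i(\cdot,t)$ at all times.

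For vectors $y\ne0$ and $e$, a multiple of a reflection gives a symmetric matrix of norm $|e|/|y|$ that maps $y$ to $e$. Since $\nabla f_i-\frac{\mu+\ell}2y$ is $\frac{\ell-\mu}2$-Lipschitz, we can therefore write

$$\nabla f_i(y,t)-\nabla f_i(y',t)=H(y-y'),\qquad H=H^{\sf T},\quad \mu I\preceq H\preceq\ell I.\tag{3}$$

### 2.3 Robust Distributed Coordination

The agents lie on a connected undirected graph with weights $a_{ij}$ and Laplacian $\mathcal L$. Agent $i$ measures $g_i(t):=\nabla f_i(y_i(t),t)$ and the differences $y_i-y_j$ to its neighbours.

A *protocol* is any causal map from measurements to locally integrable inputs for which closed-loop solutions exist and are unique. It may depend on the model, the graph and $\alpha,\beta,\mu,\ell$. It is *symmetric* if all agents receive the same input whenever they all have the same initial state, the same $\phi_i$ and the same $f_i$.

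**Problem 1.** Find a protocol such that, for all $\phi_i,f_i$ satisfying Assumptions 2–3 and all initial states, the agent states exist and are bounded on $[0,\infty)$, and

$$\limsup_{t\to\infty}|y_i(t)-y^\star|\le\epsilon,\qquad i=1,\dots,N,$$

with $\epsilon<\infty$ independent of the initial states.

This is the output version of the problem in [1]. The solution is *exact* if $\epsilon=0$.

## 3 Impossibility Analysis

In this section $r\ge3$, so $d\ge2$. We use the coordinates (2) and put

$$J(x):=\max_{j<d}|x_j|,\qquad \mathcal Z:=\{x:J(x)=0\}.$$

**Assumption 4.**

(a) There are $w$ and $\lambda$ with $w^*A=\lambda w^*$, $\operatorname{Re}\lambda>0$, and $w^*b\ne0$ for every column $b$ of $B$.

(b) There is an $A$-invariant splitting $\mathbb R^n=E\oplus E'$, with the spectrum on $E$ strictly to the right of that on $E'$, such that $\operatorname{im}B\cap E'=\{0\}$ and $E\cap\mathcal Z=\{0\}$.

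(c) $\operatorname{im}(e^{At}B)\cap\mathcal Z=\{0\}$ for all $t>0$.

The idea of the proof is that the protocol must act, since otherwise the unstable mode grows. When it acts, the actuator amplifies the input while the curvature hides the effect. Hiding is possible away from $\mathcal Z$. We therefore also choose the amplification so that the later motion avoids $\mathcal Z$.

### 3.1 Scaled Free Motion

For $h>0$, define

$$W:=\operatorname{diag}(dI,\dots,I,0,\tfrac12I),\qquad S_h:=h^W,\qquad A_h:=hS_h^{-1}AS_h.$$

Then $S_hB=B$ and $S_h\mathcal Z=\mathcal Z$. The matrix $A_h$ retains the rows $\dot x_j=x_{j+1}$, and its other entries are multiples of powers of $h$ with exponent at least one. Hence it extends to a Lipschitz function on $[0,1]$.

Let $\dot h=1-h$ and $\xi:=S_h^{-1}x$. In the time $s$ given by $ds=dt/h$, we have

$$h'=h(1-h),\qquad \xi'=\big(A_h-(1-h)W\big)\xi+Bh\phi.\tag{4}$$

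Note that $\int|h\phi|\,ds=\int|\phi|\,dt$. We identify $\xi\neq0$ with its positive multiples. With $\phi=0$, (4) then defines the *free flow* on the compact space $\mathcal M:=[0,1]\times\mathbb S^{n-1}$.

**Lemma 1.** There are a compact set $\mathcal K\subset\mathcal M$ and $\varepsilon_0>0$ with the following properties.

(a) Free orbits from $\mathcal K$ never meet $\mathcal Z$. For all large $s_0$, the free flow for time $s_0$ maps $\mathcal K$ into its interior.

(b) Let $b$ be a column of $B$ or $-B$, and let $q=(q_0,\dots,q_{d-1},0,0)$ with $J(q)=1$. There is $a\in\{1,2\}$ such that $(h,\xi)\in\mathcal K$ whenever $h\le\varepsilon_0$ and $|\xi-q-ab|\le\varepsilon_0$.

(c) $\mathcal K$ contains $(h,S_h^{-1}e^Ab)$ for $h=1-e^{-1}$ and every column $b$ of $B$.

*Proof.* Put $\Xi(h):=S_h^{-1}e^{At}B$, where $h=1-e^{-t}$. Its columns are free solutions of (4). It extends continuously to $h=0$ by

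$$\Xi(0)=\operatorname{col}\big(D/d!,\dots,D/1!,D,0\big).$$

Define the invariant sets

$$\Omega_1:=\{(1,\xi):\xi\in E\},\qquad \Omega:=\Omega_1\cup\{(h,\xi):h<1,\ \xi\in\operatorname{im}\Xi(h)\}.$$

By the spectral gap, $\Omega_1$ is asymptotically stable, and $\operatorname{im}\Xi(h)$ approaches $E$ as $h\to1$. Thus $\Omega$ is compact. It avoids $\mathcal Z$ by Assumption 4(b), (c) and the formula for $\Xi(0)$.

We show that $\Omega$ is asymptotically stable. Given a neighbourhood $\mathcal V$ of $\Omega$, choose an open forward-invariant neighbourhood $\mathcal V_1\subset\mathcal V$ of $\Omega_1$ inside its basin. Choose $h_1<1$ such that $\Omega\cap\{h\ge h_1\}\subset\mathcal V_1$.

At $h=0$, the matrix in (4) is diagonalizable, its kernel is $\operatorname{im}\Xi(0)$, and its other eigenvalues are negative. For $h>0$ it differs from this matrix by $O(h)$, and $\int h\,ds\le-\log(1-h_1)$ while $h\le h_1$. By Gronwall's inequality, the transition matrices of (4) are uniformly bounded in this region.

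An orbit starting there close to $\Omega$ therefore remains close to a solution $\Xi(h)a$ with $|a|\ge1/c$. It stays in $\mathcal V$, and either enters $\mathcal V_1$ or, if $h\equiv0$, converges to $\operatorname{im}\Xi(0)$. This proves asymptotic stability.

Let $\mathcal U$ consist of the points whose free orbits converge to $\Omega$ without meeting $\mathcal Z$. It is an open neighbourhood of $\Omega$, and the convergence is uniform on its compact subsets.

The free orbit of $(0,q+ab)$ is $\xi_j=(1+t)^{j-d}P^{(j)}(t)$ with zero last block, where $1+t=e^s$ and

$$P(t)=\sum_{j<d}q_j\frac{t^j}{j!}+ab_d\frac{t^d}{d!}.$$

Here $b_d\ne0$ is the $x_d$-block of $b$. The orbit converges to $\Omega$, and it meets $\mathcal Z$ only if $P(t)=ab_d(t-t_a)^d/d!$ for some $t_a$. If this happened for both $a=1$ and $a=2$, comparison of $q_{d-1}$ and $q_{d-2}$ would give $t_1=2t_2$ and $t_1^2=2t_2^2$. Then $q=0$, a contradiction. So one of the two points lies in $\mathcal U$.

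The pairs $(q,b)$ form a compact set. Hence finitely many compact neighbourhoods in $\mathcal U$ give (b) with a uniform $\varepsilon_0$. Let $\mathcal K$ be their union with a compact neighbourhood of $\Omega$ in $\mathcal U$. Properties (a) and (c) follow. ∎

### 3.2 Hidden Amplification

The curvature cannot hide the displacement of a zero of $y$. The next lemma shows that an input can nevertheless be amplified, even if it is concentrated just before such a zero.

**Lemma 2.** Let $R,M\ge1$ and $\gamma,\kappa,\varepsilon>0$. There is $K_0$ with the following property. Let $h\in(0,1]$, let $I$ be a compact interval of length at most $R$, and let $y\in C^d(I;\mathbb R^m)$ and $u\in L^1(I;\mathbb R^m)$ satisfy

$$\max_{j\le d}|y^{(j)}|\le R,\qquad \max_{j<d}|y^{(j)}|\ge1/R\quad\text{on }I,\qquad \int_I|u|\ge\kappa.$$

Then there are $t_1\in I$ and a column $b$ of $B$ or $-B$ such that the following holds. For every $a\in[0,2M]$, there is a measurable diagonal $\Theta(t)$ with entries in $[-\frac12,K_0]$ for which the solution of $\dot z=A_hz+B\Theta u$, $z(\min I)=0$, satisfies

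$$|z_0(t)|\le\gamma|y(t)|\ \ (t\le t_1),\qquad |z(t_1)-ab|\le\varepsilon,\qquad \int_I|\Theta u|\le2M+1.\tag{5}$$

*Proof.* Here $c$ depends only on $R$ and the model. We choose small numbers $\tau,\vartheta,\tau'\in(0,1)$, in this order.

*Step 1: a lower bound on $y$.* Cut $I$ into at most $\lceil R/\tau\rceil$ pieces of length at most $\tau$. For small $\tau$, on each piece one scalar component of some $y^{(j)}$, $j<d$, has modulus at least $1/c$. By Rolle's theorem, the lower derivatives of that component have at most $d$ zeros each. Cut at these zeros too.

On each resulting interval $[t_-,t_+]$, these derivatives keep their signs. Integrate $j$ times, each time from the side on which the modulus of the primitive is smaller. This gives

$$|y(t)|\ge\varrho(t)^{d-1}/c,\qquad \varrho(t):=\min\{t-t_-,\,t_+-t\}.\tag{6}$$

*Step 2: blocks of equal mass.* By pigeonhole, there are one such interval, one channel $k$ and one sign for which $v:=\max\{\pm[u]_k,0\}$ has integral at least $\kappa\tau/c$. Let $b$ be the $k$th column of $\pm B$, with the same sign. Let $p+2$ be the dimension of $\operatorname{span}\{b,Ab,A^2b,\dots\}$. Then $3\le p+2\le n$.

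Divide $[t_-,t_+]$ into $2p+1$ consecutive blocks on which $v$ has equal integrals. These are at least $\kappa_1:=\kappa\tau/c$. Let $\delta_i$ be the distance from the right end of block $i$ to $t_+$.

To *deliver* an amount $a$ on an interval $I'$ means to set $\Theta_{kk}=a/\int_{I'}v$ on $I'\cap\{v>0\}$. Wherever nothing is delivered, $\Theta=0$.

*Step 3: suppose $\delta_i\ge\vartheta\delta_{i-1}$ for some even $i$.* Block $i$ contains an interval $[t',t_1]$ of length at most $\tau'$ on which $\int v\ge\kappa_1\tau'/2$. Deliver $a$ there. On this interval $\varrho(t)\ge\vartheta(t-t')$ and $|z|\le cM$, so

$$|z_0(t)|\le cM(t-t')^d\le cM\tau'\vartheta^{1-d}\varrho(t)^{d-1},\qquad |z(t_1)-ab|\le cM\tau'.$$

With (6), this gives (5) for small $\tau'$.

*Step 4: suppose $\delta_i<\vartheta\delta_{i-1}$ for all even $i$.* Take $t_1=t_+$. Deliver $a$ on the last odd block, and correcting amounts $a_1,\dots,a_p$ on the other odd blocks. We have

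$$e^{A_hs}b=\sum_{j=0}^{p+1}\psi_j(s)A_h^jb,\qquad \psi_j(s)=\frac{s^j}{j!}\,(1+O(s)).$$

The estimate is uniform in $h$, because $\psi_j(s)$ equals $h^{-j}$ times the corresponding function for $A$ evaluated at $hs$.

Let $s_i$ be the distance to $t_+$ of a point drawn from the $i$th odd block with density proportional to $v$. The draws are independent. We require

$$\sum_{i=1}^pa_i\,\mathbb E\psi_j(s_i)=-a\,\mathbb E\psi_j(s_{p+1}),\qquad j=2,\dots,p+1.\tag{7}$$

Always $s_{i+1}\le\vartheta s_i$. Put $\Pi:=\prod_{i\le p}s_i^{p+2-i}$. In the expansion of $\det[\psi_j(s_i)]_{i\le p}$, one term has a fixed sign and modulus at least $\Pi/c$. Every other term is at most $c\vartheta\Pi$ in modulus. If one of the $s_i$ is replaced by $s_{p+1}$, all terms are at most $c\vartheta^2\Pi$ in modulus.

Take expectations, using multilinearity of the determinant. For small $\vartheta$, Cramer's rule then solves (7) with $|a_i|\le cM\vartheta^2$. We choose $\vartheta$ so that $\sum|a_i|\le\min\{1,\kappa_1/2\}$, which ensures $\Theta_{kk}\ge-\frac12$.

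By (7), $z(t_+)\in\operatorname{span}\{b,A_hb\}$. Hence $z_0,\dots,z_{d-2}$ vanish at both $t_-$ and $t_+$. Also $|z|\le cM$, and so $|z_{d-1}|\le cM\tau$. Taylor's formula from the nearer endpoint gives

$$|z_0(t)|\le cM\tau\varrho(t)^{d-1}.$$

Moreover $|z(t_+)-ab|\le cM(\tau+\vartheta^2)$. Thus (5) holds for small $\tau$ and $\vartheta$.

In both cases, $K_0=1+4M/(\kappa_1\tau')$ suffices. ∎

### 3.3 Failure of All Symmetric Protocols

**Theorem 1.** Let $r\ge3$, and let Assumptions 1 and 4 hold. For every $0<\mu<\ell$, there is $K<\infty$ such that no symmetric protocol solves Problem 1 when $\beta/\alpha\ge K$. The constant $K$ is independent of the graph and of $N\ge1$.

*Proof.* Suppose that a symmetric protocol solves Problem 1. Give all agents the same initial state and the same data

$$\phi_i=\Delta(t)u_i,\qquad f_i=\tfrac12y^{\sf T}H(t)y.$$

They then follow one trajectory, and all relative measurements vanish. Rescale $u$ so that $\alpha=\frac12$. Put $\sigma:=2\mu\ell/(\mu+\ell)$ and $\gamma:=(\ell-\mu)/(\ell+\mu)$. Call the gains $\Delta=I$, $H=\sigma I$ *nominal*.

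*Step 1: branching.* Let $(x,u)$ be a solution with nominal gains on $[t',t_1)$. Let $\dot z=Az+B\Theta u$ with $z(t')=0$, and suppose that $|Cz|\le\gamma|Cx|$ on this interval. Choose a measurable symmetric $Y(t)$ with $|Y|\le\gamma$ and $YCx=Cz$. Replace the gains on $[t',t_1)$ by

$$\Delta=I+\Theta,\qquad H=\sigma(I+Y)^{-1}.$$

Then $\mu I\preceq H\preceq\ell I$ and $HC(x+z)=\sigma Cx$. The measurements are unchanged. By causality and uniqueness, $(x+z,u)$ is the solution for the new gains up to $t_1$. If $\Theta$ comes from Lemma 2, the new gains are admissible when $\beta\ge1+K_0$.

*Step 2: the quantity that grows.* Define $\Phi:=\sqrt h\,|w^*x|$. Along the free flow,

$$\Phi'/\Phi=\tfrac12(1-h)+h\operatorname{Re}\lambda\ge\min\{\tfrac12,\operatorname{Re}\lambda\}.$$

Fix $s_0$ in Lemma 1(a) so large that the free flow multiplies $\Phi$ by at least $4$ in time $s_0$. We will prove the following.

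*Claim.* Suppose that at time $t_0$ there is $h_0\in(0,1]$ with $(h_0,S_{h_0}^{-1}x)\in\mathcal K$ and $\Phi>0$. Then the gains after $t_0$ can be chosen so that the same holds at a later time, with a new $h$ and with $\Phi$ at least doubled.

Measure signals in units in which $|S_{h_0}^{-1}x(t_0)|=1$. This requires no homogeneity of the protocol, whose output we treat as a given signal. Scale $w$ so that $|w^*B|\le1$, and let $c_w>0$ be the least value of $|w^*b|$ over the columns of $B$.

Consider the *window* $0\le s\le s_0$ of (4) that starts at $t_0$. In it, $h_0\le h\le e^{s_0}h_0$ and $t-t_0\le s_0$. Put $\bar x:=S_{h_0}^{-1}x$ and $\bar t:=(t-t_0)/h_0$, so that

$$d\bar x/d\bar t=A_{h_0}\bar x+Bh_0\phi.$$

By Lemma 1(a), compactness and continuous dependence, there are $\kappa_0>0$ and $R\ge1$, depending only on the model, with the following properties. The window has $\bar t$-length at most $R$. As long as $\int_{t_0}^t|\phi|\le\kappa_0$, we have

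$$|\bar x|\le R,\qquad J(\bar x)\ge1/R.\tag{8}$$

If this input bound holds throughout the window, then the window ends in $\mathcal K$. Under (8), Lemma 2 applies in the time $\bar t$ to the output $\bar x_0$ and the input $h_0u$.

*Step 3: stages within the window.* Put $\omega(t):=e^{-(t-t_0)\operatorname{Re}\lambda}|w^*x(t)|$. On any interval, $\omega$ changes by at most $\int|\phi|$. Choose $M_1\ge1$ and $\rho_0$ with

$$e^{-s_0\operatorname{Re}\lambda}(c_wM_1-|w|)\ge4,\qquad \rho_0:=\min\{1,\kappa_0/(4M_1+5)\}.$$

At the start of a stage, set $\rho:=\min\{\omega,\rho_0\}$. Continue with nominal gains until $\int|u|$ over the stage reaches $\rho/2$, or until the window ends. There are three cases.

(i) *The integral reaches $\rho/2$, and $\rho<\rho_0$.* Apply Lemma 2 on this stage to the input $h_0u/\rho$, with $\kappa=\frac12$, $M=a=M_1$ and $\varepsilon=1$. The resulting deviation of $\bar x$ is $\rho z$. Since $\rho\le1$, Step 1 allows us to branch. At the end of the branch, $\omega\ge4\rho-\frac32\rho\ge2\rho$. Start a new stage there.

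Such a stage contributes at most $(2M_1+2)\rho$ to $\int|\phi|$. Since $\omega$ at least doubles each time, there are finitely many such stages, and their values of $\rho$ sum to less than $2\rho_0$. Including one further nominal stage, $\int|\phi|\le(4M_1+5)\rho_0\le\kappa_0$. Hence (8) remains valid.

(ii) *The window ends first.* Then it ends in $\mathcal K$ with $\omega\ge\omega(t_0)/2$. By the choice of $s_0$, $\Phi$ has at least doubled.

(iii) *The integral reaches $\rho/2$, and $\rho=\rho_0$.* Apply Lemma 2 with $\kappa=\rho_0/2$, a large $M\ge R$, and $\varepsilon=(RM)^{-d}$. Let $\bar x$ be the nominal state at the time supplied by the lemma. Define $\nu$ by $J(S_\nu^{-1}\bar x)=M$. By (8),

$$\frac1{RM}\le\nu\le\Big(\frac RM\Big)^{1/d}.$$

Let $q$ consist of the first $d$ blocks of $S_\nu^{-1}\bar x/M$, padded with zeros. Take $a\in\{1,2\}$ from Lemma 1(b), and branch with the amount $aM$. Choose the new scale $h:=\nu h_0$. The new scaled state $\xi=S_\nu^{-1}(\bar x+z)$ satisfies

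$$|\xi/M-q-ab|\le\frac{R+R\nu^{-1/2}+\varepsilon\nu^{-d}}M\le cM^{-1/2}.$$

So $(h,\xi)\in\mathcal K$ for large $M$. Furthermore,

$$\Phi_{\rm new}\ge\sqrt{\frac{h_0}{RM}}\,\big(c_wM-(R+1)|w|\big),\qquad \Phi(t_0)\le\sqrt{h_0}\,|w|.$$

Thus $\Phi$ at least doubles for a large $M$ that depends only on the model. This proves the claim.

*Step 4: conclusion.* Lemma 2 was used with only two sets of parameters. Let $K:=2(1+K_0)$, with the larger of the two constants $K_0$.

Start from $x(0)=e^Ab$, which is allowed by Lemma 1(c), and iterate the claim. Each iteration leaves the earlier gains unchanged. We obtain admissible gains and times $t_k$ with $|w^*x(t_k)|\ge2^k\Phi(0)$. Whether or not the $t_k$ are bounded, this contradicts the existence of a bounded solution on $[0,\infty)$. ∎

**Remark 1.** Any nonzero multiple of $e^Ab$ can serve as the initial state, so the failure occurs arbitrarily near the optimum. The proof does not use locality of the protocol. Unlimited communication and exact relative *state* measurements therefore do not help a symmetric protocol.

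## 4 Symmetric Protocol for Relative Degree at Most Two

### 4.1 Vector Integrators

We first treat a perturbed single or double integrator,

$$y^{(r)}=\Delta(t)u+F(t),\qquad g=H(t)y+e(t),\qquad y\in\mathbb R^m,\tag{9}$$

with $\Delta$ as in Section 2.1 and $H$ as in (3). Let $\zeta:=y$ if $r=1$, and $\zeta:=(y,\dot y)$ if $r=2$. Let $\bar e$ be the supremum of $|F|+|e|$ over the time considered.

**Lemma 3.** Let $r\le2$ and $\varepsilon>0$. There is a causal procedure, with duration between two positive constants, such that

$$|u(t)|\le c\sup_{s\le t}|g(s)|,\qquad |\zeta^+|\le\varepsilon|\zeta|+c\bar e.$$

*Proof.* By Gronwall's inequality, the bound on $u$ implies $\sup_t|\zeta(t)|\le c(|\zeta|+\bar e)$. It suffices to obtain the factor $\frac12$ in some fixed norm, because the procedure can be repeated. We use induction on $m$.

*The case $m=1$.* For $r=1$, apply $u=-g$ for time $1/(\alpha\mu)$. For $r=2$, put $\Lambda:=\beta\ell/(\alpha\mu)$, take small $\theta,\vartheta>0$, and apply $u=-kg$ in two phases.

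- *Attraction.* Use $k=1/(\alpha\mu)$. Stop at the first positive multiple of $\theta$ by which $g$ has failed to keep a strict sign, or at time $4$ if that is earlier.
- *Braking.* Restart the clock $s$. Use $k=0$ for $s<\vartheta$, and $k=1/(4\beta\ell s^2)$ for $\vartheta\le s\le1$.

Along the trajectory, $\ddot y=-\varkappa y+O(\bar e)$ with $\varkappa:=k\Delta H$. During attraction, $1\le\varkappa\le\Lambda$.

Suppose first that $g$ keeps a strict sign on $[0,4]$, say positive. Then $y\ge-\bar e/\mu$, and hence $\ddot y+y\le c\bar e$. The identity

$$y(t)+y(t+\pi)=\int_0^\pi(\ddot y+y)(t+s)\sin s\,ds$$

gives $|y|\le c\bar e$ on $[0,4-\pi]$. By the mean value theorem, $|\zeta|\le c\bar e$ at some time. Therefore $|\zeta^+|\le c\bar e$.

Otherwise, $|y|\le\bar e/\mu$ at some time within $\theta$ of the end of attraction. Braking then starts with

$$|y|\le c\theta|\zeta|+c\bar e,\qquad |\dot y|\le e^{4\Lambda}|\zeta|+c\bar e.$$

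For the realized $\varkappa$, consider the solution of $\ddot y=-\varkappa y$ that starts braking at $(0,1)$. On $[\vartheta,1]$ we have $\frac1{4\Lambda}\le s^2\varkappa\le\frac14$. The ratio $p:=s\dot y/y$ satisfies

$$p(\vartheta)=1,\qquad s\dot p=p-p^2-s^2\varkappa,$$

so it stays in $[\frac12,1]$. Hence $s\ddot y/\dot y=-s^2\varkappa/p\le-\frac1{4\Lambda}$. This gives $0<\dot y(1)\le\vartheta^{1/(4\Lambda)}$ and $0<y(1)\le2\dot y(1)$. By superposition, choosing first $\vartheta$ and then $\theta$ small yields $|\zeta^+|\le\frac12|\zeta|+c\bar e$.

In both scalar procedures, $u=-kg$ with $k\ge0$ and $\int k\ge1/c$.

*The induction step.* Write $y=(y_1,y_2)$ with $y_1$ scalar. Run the scalar procedure repeatedly on $g_1$, sped up by a factor $1/T$ and with its input multiplied by $T^{-r}$. Let $\zeta_1$ be $y_1$ or $(y_1,T\dot y_1)$, and let $\zeta_2$ be the unscaled state of $y_2$. Below, $c$ is independent of $T$. Treating $H_{12}y_2$ as measurement error gives

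$$|\zeta_1(t)|\le ce^{-t/(cT)}|\zeta_1(0)|+c(\sup|\zeta_2|+\bar e).\tag{10}$$

Put $G:=\sup(|\zeta_1|+|\zeta_2|)+\bar e$, and divide time into blocks of length $\sqrt T$. If $g_1\ge a>0$ throughout a block, then $T^{r-1}y_1^{(r-1)}$ falls by at least $a/(c\sqrt T)-\bar e$. Thus $a\le c\sqrt TG$. The same holds for $-g_1$.

Take all convex combinations of two values $g(t),g(t')$ in the block with $|t-t'|\le T^2$. From their closure, select by a fixed rule a vector $\hat g$ that minimizes $|\hat g_1|$. Whether or not $g_1$ changes sign, $|\hat g_1|\le c\sqrt TG$.

Hold $\hat g_2$ during the next block, and feed it to the procedure for dimension $m-1$ with $\varepsilon=\frac18$. That procedure starts after the first block, before which $u_2=0$. Stop when it ends.

Since $|\dot y_1|\le cG/T$ and $|\dot y_2|\le cG$, we have $\hat g=\hat Hy(t)+O(TG+\bar e)$ for some $t$ in the block, with $\hat H$ as in (3). Eliminating $y_1$ gives, throughout the next block,

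$$\hat g_2=\big(\hat H_{22}-\hat H_{21}\hat H_{11}^{-1}\hat H_{12}\big)y_2+O(\sqrt TG+\bar e).$$

This Schur complement again has spectrum in $[\mu,\ell]$, so the induction hypothesis applies. Together with (10), it gives $G\le c(|\zeta_1|+|\zeta_2|+\bar e)$ for small $T$, and

$$|\zeta_2^+|\le\tfrac18|\zeta_2|+c\sqrt TG+c\bar e,\qquad |\zeta_1^+|\le c_1|\zeta_2|+c\sqrt TG+c\bar e,$$

with $c_1$ independent of $T$. For small $T$, the norm $|\zeta_2|+|\zeta_1|/(8c_1)$ is therefore halved, up to $c\bar e$. ∎

### 4.2 General Agents

**Assumption 5.** There are linear coordinates $\eta_1=D^{-1}y,\ \eta_2,\dots,\eta_L$, together with $\dot\eta_1$ if $r=2$, in which

$$\eta_1^{(r)}=\sum_{j<r}Q_j\eta_1^{(j)}+C_1\eta_2+\phi,\qquad \dot\eta_k=B_k\eta_{k-1}+A_k\eta_k+C_k\eta_{k+1}\quad(2\le k\le L).$$

Here the term in $\eta_{L+1}$ is absent, each $C_k$ is injective, and $B_k=[\,I\ \ *\,]$, where the second block may be empty.

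**Theorem 2.** Let $r\le2$, and let Assumptions 1–3 and 5 hold. For all $0<\alpha\le\beta$ and $0<\mu\le\ell$, there is a symmetric protocol that solves Problem 1. It uses only $g_i$, and it guarantees

$$|x_i(t)|\le ce^{-t/c}|x_i(0)|+c\bar g_i,\qquad \bar g_i:=\sup_t|\nabla f_i(0,t)|\le|g_i^\star|+\ell|y^\star|.$$

*Proof.* Drop the index $i$, and replace $g$ by $D^{\sf T}g$. By (3), $g=H\eta_1+O(\bar g)$, with new bounds $\mu,\ell$. Let $\Pi_k$ set $\eta_1,\dots,\eta_k$ to zero, including $\dot\eta_1$ if $r=2$. Put $\Pi_0:=I$.

We construct routines of bounded duration, some with a vector argument $a$. The sign $\approx$ means that, for each $\varepsilon>0$, a version of the routine has error at most $\varepsilon(|x|+|a|)+c_\varepsilon\bar g$. In every routine, the input is bounded by a constant times $|a|+\sup|g|$. Hence the state stays below $c_\varepsilon(|x|+|a|+\bar g)$.

- $\mathrm{Read}_k$ gives $x^+\approx\Pi_{k-1}x$ and returns a vector $\approx H\eta_k$. Here $H$ is symmetric, with spectrum in a compact positive interval independent of $\varepsilon$.
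- $\mathrm{Push}_k(a)$ gives $x^+\approx\Pi_{k-1}x$ with $\Delta a$ added to $\eta_k$. Here $\Delta$ is diagonal with entries in $[\alpha,\beta]$.
- $\mathrm{Zero}_k$ gives $x^+\approx\Pi_kx$.

A sample of $g$ is $\mathrm{Read}_1$. A short constant pulse of area $a$ adds approximately $\Delta a$ to $\eta_1^{(r-1)}$. For $r=1$, this is $\mathrm{Push}_1$.

*Step 1: $\mathrm{Zero}_1$ for $r=2$.* Run the procedure of Lemma 3 with $\varepsilon=\frac14$, sped up by $1/T$. Put $\zeta:=(\eta_1,T\dot\eta_1)$ and $\chi:=(\eta_2,\dots,\eta_L)$. In the fast time, $|F|\le c(T|\zeta|+T^2|\chi|)$. For small $T$, one run gives

$$|\zeta^+|\le\tfrac12|\zeta|+c(T^2|\chi|+\bar g),\qquad |\chi^+-\chi|\le cT(|\zeta|+|\chi|+\bar g).$$

After $\lceil2\log_2(1/T)\rceil$ runs, $|\zeta|\le c(T^2|x|+\bar g)$. Therefore

$$|x^+-\Pi_1x|\le cT\log(1/T)|x|+c_T\bar g.$$

*Step 2: $\mathrm{Read}_k$ and $\mathrm{Push}_k$ give $\mathrm{Zero}_k$.* Run the single-integrator procedure of Lemma 3 in fictitious time, in steps of length $\tau$. In each step, call $\mathrm{Read}_k$, hold its result as the measurement, and then call $\mathrm{Push}_k(\int u)$.

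Suppose that each call has error at most $e_0$. The successive values of $\eta_k$ then lie on a solution of (9) with $r=1$ and

$$\bar e\le c(e_0/\tau+\tau\sup|u|).$$

Since $\sup|u|\le c(|\eta_k|+\bar e)$, a small $\tau$ gives $|\eta_k^+|\le2\varepsilon|\eta_k|+c_\tau e_0$. The other coordinates differ from those of $\Pi_kx$ by at most $c_\tau e_0$. The states between calls and the arguments are at most $c_\tau(|x|+e_0)$. So it suffices to choose the accuracy of the calls last.

*Step 3: passing to the next level.* To *wait* means to apply $u=0$, which gives $\phi=0$ exactly. In each construction below, first choose the waiting time $t$ small, and then choose the accuracy of the subroutines.

For $\mathrm{Read}_{k+1}$, call $\mathrm{Zero}_k$ and wait. Then $\eta_k=tC_k\eta_{k+1}+O(t^2|x|)$, up to the error of $\mathrm{Zero}_k$. Call $\mathrm{Read}_k$ and multiply its result by $C_k^{\sf T}/t$. We obtain approximately $C_k^{\sf T}HC_k\eta_{k+1}$, which has the required form because $C_k$ is injective.

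For $\mathrm{Push}_{k+1}(a)$, call $\mathrm{Push}_k((a,0)/t)$, wait, and call $\mathrm{Zero}_k$. Up to $O(t)(|x|+|a|)$ and the errors of the calls, the result is $\Pi_kx$ with $B_{k+1}\Delta(a,0)$ added to $\eta_{k+1}$. This has the required form because $B_{k+1}=[\,I\ \ *\,]$.

When $k=1$ and $r=2$, replace the factor $1/t$ by $2/t^2$ in both constructions, and use the short pulse in place of $\mathrm{Push}_1$.

By induction we obtain $\mathrm{Zero}_L$. Since $\Pi_L=0$, a version of it gives $|x^+|\le\frac12|x|+c\bar g$. Repeating this routine proves the estimate. Each repetition has boundedly many switchings, so the closed loop is well posed. ∎

### 4.3 Generic Solvability Condition

Fix $m,r$ and $n\ge rm$. "Almost every model" refers to Lebesgue measure, first on the pairs $(A,B)$ and then on the linear space of matrices $C$ with $CA^kB=0$ for $0\le k\le r-2$.

**Theorem 3.** For almost every unstable model of uniform relative degree $r$, the following are equivalent.

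(a) For all $0<\alpha\le\beta$ and $0<\mu\le\ell$, some symmetric protocol solves Problem 1.

(b) $r\le2$.

*Proof.* Let $\mathcal R:=\operatorname{im}[B,\dots,A^{d-1}B]$, so that $C$ ranges over the matrices vanishing on $\mathcal R$. Almost every pair $(A,B)$ is controllable and has $[B,\dots,A^dB]$ of full column rank. For such a pair, $\mathcal R$ contains no nonzero $A$-invariant subspace. Thus Assumption 1 holds for almost every $C$. It remains to check Assumption 5 or 4.

*The case $r\le2$.* In (2), the variable $\eta$ is the state of a system $(A',B'D,C')$ with input $\eta_1$, whose output enters the equation for $\eta_1^{(r)}$. These three matrices can be perturbed freely.

If $\dim\eta\ge m$, a small perturbation makes $C'B'$ invertible. We then apply (2) with relative degree one to this subsystem, and continue. If $0<\dim\eta<m$, a small perturbation makes $C'$ injective and the leading square block of $B'D$ invertible, which gives the last level.

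So Assumption 5 holds on a dense set. This set is semialgebraic, and hence its complement is null.

*The case $r\ge3$.* For almost every $A$, the eigenvalues are simple, and only conjugate ones share a real part. Fix such an unstable $A$. Let $E$ be the real invariant subspace of its $m$ or $m+1$ rightmost eigenvalues, and let $E'$ be the invariant complement.

For almost every $B$, Assumption 4(a) holds, $\operatorname{im}B\cap E'=\{0\}$, and $\dim(E+\mathcal R)\ge m+dm$. The last rank condition is generic because it holds for the columns $b,A^db,\dots,A^{(m-1)d}b$, where $b$ is a cyclic vector. For almost every $B$ we also have

$$e^{At}Ba\ne Ba'\qquad\text{for all }t>0,\ a\ne0,\ a'.\tag{11}$$

Indeed, if $a'$ is parallel to $a$, equality makes $Ba$ an eigenvector of $e^{At}$. It then lies in one of finitely many modal subspaces of dimension at most two, which a generic $\operatorname{im}B$ avoids. If $a,a'$ are independent, equality imposes $n$ independent linear conditions on $B$. These depend on only $2m<n$ parameters, namely $t$ and $(a,a')$ up to scale.

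Almost every $C$ maps $E$ onto $\mathbb R^m$, so $E\cap\ker C$ is at most a line. A nonzero vector in $E\cap\mathcal Z$ would make this line $A$-invariant, contrary to observability. This proves Assumption 4(b).

For $j\le d-2$, consider the map $(t,a)\mapsto CA^je^{At}Ba$ on the open subset of $(0,\infty)\times\mathbb S^{m-1}$ where $A^je^{At}Ba\notin\mathcal R$. Its derivative with respect to $C$ is onto. By parametric transversality, zero is a regular value for almost every $C$. The domain and target both have dimension $m$, so the $t$-derivative $CA^{j+1}e^{At}Ba$ is nonzero at every zero.

Consequently, if $v=e^{At}Ba\in\mathcal Z$ with $a\neq0$, then $v,\dots,A^{d-2}v\in\mathcal R$. The full column rank of $[B,\dots,A^dB]$ forces $v=Ba'+ABa''$. Now $0=CA^{d-1}v=Da''$, which contradicts (11). This proves Assumption 4(c). ∎

## 5 Exact Coordination with Two Colours

Let $N\ge2$, and let the agents share a clock. Colour them by the parity of their depth in a spanning tree. Each agent selects a neighbour of the other colour as its *partner*. While the partner's input is off, it serves as a reference against which the agent measures its own actuator.

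### 5.1 Calibration Protocol

Suppose that agent $i$ wants to realize a continuous input $\bar u_i$ on a period of length $T$, and knows it at the start of the period. Divide the period into frames, each consisting of six slots of length $\tau$. Agents of one colour act only in the second slot, and agents of the other colour only in the fifth.

Each agent keeps a vector $q_i$, which is zero at the start of the period. In each frame it does the following.

1. It adds to $q_i$ the integral of $\bar u_i$ over the frame.
2. It applies $u_i=q_i/(\beta\tau)$ in its slot $[t,t+\tau]$.
3. It subtracts from $q_i$ the vector

$$\hat p_i:=D^{-1}CA^{r-1}\int_t^{t+\tau}e^{A(t+\tau-s)}B\phi_i\,ds.\tag{12}$$

**Lemma 4.** Agent $i$ can compute (12) linearly from $y_i-y_j$, where $j$ is its partner. For small $\tau$, we have $|u_i|\le c\sup|\bar u_i|$. Throughout the period, $x_i$ differs by at most $c\tau\sup|\bar u_i|$ from the solution of $\dot x=Ax+B\bar u_i$ with the same initial state. Here $c$ is independent of $\tau$.

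*Proof.* Both agents have zero input in the slots before and after $[t,t+\tau]$. By observability, $y_i-y_j$ determines $x_i-x_j$ at $t$ and at $t+\tau$. The partner's input is also zero in between, so variation of constants gives the integral in (12).

The delivered impulse is $p_i:=\int_t^{t+\tau}\phi_i=\Delta q_i/\beta$, with $\Delta$ diagonal and its entries in $[\alpha,\beta]$. Also $|\hat p_i-p_i|\le c\tau|q_i|$. For small $\tau$, it follows that

$$|q_i-\hat p_i|\le\Big(1-\frac\alpha{2\beta}\Big)|q_i|.$$

Hence $|q_i|\le c\tau\sup|\bar u_i|$ in all frames, which bounds $u_i$. Summing the errors over the $T/(6\tau)$ frames shows that the running integral of $\phi_i-\bar u_i$ is at most $c\tau\sup|\bar u_i|$. Integration by parts gives the bound on the state. ∎

### 5.2 Optimality and Convergence Analysis

**Assumption 6.** The model has no zero at the origin, that is, $\begin{bmatrix}A&B\\C&0\end{bmatrix}$ is invertible.

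Put $\hat A:=\begin{bmatrix}A&B\\0&0\end{bmatrix}$ and $\hat C:=[\,C\ \ 0\,]$. This pair is observable by the Hautus test. Hence there is $P\succ0$ with

$$\hat AP+P\hat A^{\sf T}-2\mu P\hat C^{\sf T}\hat CP+I=0.\tag{13}$$

Write $\Gamma:=P\hat C^{\sf T}=\operatorname{col}(\Gamma_1,\Gamma_2)$. By controllability, there is a continuous matrix function $\Psi$ with $\int_0^Te^{A(T-s)}B\Psi(s)\,ds=\Gamma_1$.

Agent $i$ has controller states $\rho_i,v_i\in\mathbb R^m$, both initially zero. From the measurements at time $kT$, it computes

$$\begin{aligned}\bar u_i(kT+s)&=\rho_i-T\Psi(s)(g_i+v_i),\qquad 0\le s\le T,\\ \rho_i^+&=\rho_i-T\Gamma_2(g_i+v_i),\\ v_i^+&=v_i+T\sum_ja_{ij}(y_i-y_j).\end{aligned}\tag{14}$$

It realizes $\bar u_i$ by the calibration protocol with slot length $\tau_k$.

**Theorem 4.** Let $N\ge2$, and let Assumptions 1–3 and 6 hold, with any $r$ and any sectors. For sufficiently small $T$, and sufficiently small slot lengths $\tau_k\to0$, the two-colour protocol (14) solves Problem 1 exactly, with bounded inputs.

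*Proof.* Let $z_i:=(x_i,\rho_i)$. By Assumption 6, there is a unique $z^\star=(x^\star,\rho^\star)$ with $\hat Az^\star=0$ and $\hat Cz^\star=y^\star$. Put

$$\tilde z_i:=z_i-z^\star,\qquad \tilde y_i:=\hat C\tilde z_i,\qquad \tilde v_i:=v_i+g_i^\star.$$

Then $\sum_i\tilde v_i=0$ at all times. By (3), $g_i+v_i=H_i\tilde y_i+\tilde v_i$.

If $\bar u_i$ were realized exactly, one period would give $\tilde z_i^+=e^{\hat AT}\tilde z_i-T\Gamma(H_i\tilde y_i+\tilde v_i)$. Together with the update of $v$, this is, up to a matrix of norm $O(T^2)$, an Euler step of

$$\dot{\tilde z}_i=\hat A\tilde z_i-\Gamma(H_i\tilde y_i+\tilde v_i),\qquad \dot{\tilde v}=(\mathcal L\otimes I)\tilde y.\tag{15}$$

Let $V_0:=\sum_i\tilde z_i^{\sf T}P^{-1}\tilde z_i+\tilde v^{\sf T}(\mathcal L^\dagger\otimes I)\tilde v$. Along (15), the terms in $\tilde v^{\sf T}\tilde y$ cancel. By (13) and $H_i\succeq\mu I$,

$$\dot V_0\le-\sum_i|P^{-1}\tilde z_i|^2.$$

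Since $\hat C\Gamma\succ0$, we also have $\frac d{dt}(\tilde v^{\sf T}\tilde y)\le-|\tilde v|^2/c+c|\tilde z|^2$. For small $\kappa>0$, the form $V:=V_0+\kappa\tilde v^{\sf T}\tilde y$ is therefore positive definite on $\{\sum\tilde v_i=0\}$. It satisfies $\dot V\le-V/c$ uniformly in the $H_i$.

Fix $T$ so small that the exact update multiplies $\sqrt V$ by at most some $\theta<1$. By (14), $\sup|\bar u_i|\le c(\sqrt V+|\rho^\star|)$. Lemma 4 now gives

$$\sqrt{V_{k+1}}\le(\theta+c\tau_k)\sqrt{V_k}+c\tau_k|\rho^\star|.\tag{16}$$

Hence $V_k\to0$. It follows that $\bar u_i\to\rho^\star$, and Lemma 4 shows that $x_i(t)\to x^\star$ between samples as well. The same lemma bounds the inputs. Finally, $Cx^\star=y^\star$. ∎

**Remark 2.** With a fixed small $\tau$, the protocol is linear and periodic. By (16), it has the tolerance $\epsilon=c\tau|\rho^\star|$, which can be made arbitrarily small. The agents of [1] with square $B_0$ are the case $C=I$.

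**Remark 3.** Under Assumption 6, the obstruction of Theorem 1 needs both uncertainties. If $\alpha=\beta$, then $u_i=\bar u_i/\alpha$ implements (14) without colours. If $\mu=\ell$, then $g_i-\mu y_i$ is constant. Each agent can then find the integral in (12) by comparing $g_i$ after its pulse with the free response extrapolated from before the pulse. In either case, a symmetric protocol is exact.

## 6 Illustrative Example

Consider agents with transfer function

$$G(s)=\frac{s-2}{(s-1)(s+1)(s+3)}.$$

Because of the pole at $1$ and the zero at $2$, no time-invariant linear controller tolerates even a constant gain ranging over an interval of ratio greater than $4$ [7]. Here $r=2$ and $\dim\eta=1$, so minimality implies Assumption 5. By Theorem 2, a symmetric protocol tolerates any given pair of time-varying sectors.

Now add an actuator lag $a/(s+a)$ with $a>3$, however fast. Then $r=3$. Assumption 4(a), (b) holds with $E$ the eigenline of the pole $1$. The impulse response is a combination of four real exponentials, so it has at most three real zeros, counted with multiplicity. Two are at $t=0$. Hence it has no positive double zero, which is Assumption 4(c).

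By Theorem 1, for every $\ell>\mu$, all symmetric protocols now fail once the input sector is wide enough. By Theorem 4, two such agents that act in turn still converge to the exact optimizer.

## 7 Concluding Remarks

For generic unstable square agents with gradient and relative output measurements, symmetric protocols withstand arbitrary time-varying input and curvature sectors exactly up to relative degree two. Two colours and a common clock remove this limit for minimal models without a zero at the origin.

The results concern solvability. The constant $K$ in Theorem 1 is not explicit, and the destabilizing gains are only measurable and depend on the protocol. The constructive protocols use fast switching, Theorem 2 gives only a bounded error, and Theorem 4 relies on exact relative measurements. We leave open the classification on the exceptional null set, and whether Theorem 1 has an analogue for time-invariant objectives.
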